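\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Resampling lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nin}{N_{\rm in}}
\newcommand{\srec}{\sigma_{\rm rec}}
\newcommand{\sinp}{\sigma_{\rm in}}
\newcommand{\sout}{\sigma_{\rm out}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Resampling perspective for deriving the spike-and-slab recurrent neural tangent kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lazy learning in a wide recurrent network is governed by a tangent kernel. However, proving that
this kernel converges is difficult, because one random matrix acts at every time step and in both
directions. Here, we give a short proof of the kernel formula obtained by Zou, Li and Huang for
networks with spike-and-slab weights. The convergence is almost sure, holds for every leak rate,
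and covers the rectified linear transfer function. The proof repeats one operation: reveal the
weight matrix along a direction, and refill that direction with fresh noise. This yields the
forward kernel, the independence of the backward weights, and the backward kernel. We use no
master theorem, invert no Gram matrix, and need the law of large numbers only for independent
variables. A separate estimate shows that the kernel keeps its value throughout the lazy regime.
\end{abstract}

\maketitle

\section{Introduction}
A recurrent network uses the same synapses again and again. After one time step, its activities
already depend on the weights that will act on them next. Backpropagation through time (BPTT)
then sends an error through the transpose of those same weights. Any derivation of the neural
tangent kernel~\cite{Jacot} of such a network has to deal with both dependences.

Zou, Li and Huang~\cite{ZLH} studied recurrent networks in which each connection carries a
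spike-and-slab (SaS) distribution. Their main analytic result is a formula for the recurrent
neural tangent kernel (RNTK) at initialization and infinite width. They derived it by factorizing
averages of weights, activities and errors as if these were independent. The work in a proof lies
in justifying that factorization.

For ordinary recurrent networks, the justification comes from Yang's master theorem for tensor
programs~\cite{Yang19,TP2}, on which the RNTK of Ref.~\cite{RNTK} also builds. The master theorem
is proved by the Gaussian conditioning method~\cite{Bolthausen,BM}. The weight matrix is
conditioned on products from both sides, and the resulting formulas contain pseudo-inverses of
Gram matrices, whose convergence requires a separate argument about ranks. Recent couplings give
rates of convergence~\cite{Reeves,AMT,Mosig}. They assume Lipschitz maps, which excludes the
backward pass of the rectified linear unit (ReLU). In addition, the SaS kernel involves two
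operations outside these frameworks: multiplication by the matrix of slab variances, and by the
entrywise square of the weight matrix.

In this work, we prove the SaS formula directly from one lemma about a Gaussian matrix that is
multiplied on one side only. We apply the lemma once to the forward pass and once to the backward
pass. We first define the model and state the result, and then explain what makes the argument
short and where its ingredients come from. The complete proof is Appendix~\ref{app-a}.

\section{Model and Initialization}
We consider the network used for the kernel analysis in Ref.~\cite{ZLH}. Fix a length $T$, a
finite set of input sequences $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb{R}^{\nin}$, a leak rate
$\alpha\in[0,1]$, and scales $\srec,\sinp,\sout\ge0$ and $\sigma_h>0$. Put $\beta=1-\alpha$, with
$\beta^0=1$. The transfer function $\phi$ is continuous, not identically zero, and continuously
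differentiable outside a finite set, with $\phi'$ of at most polynomial growth. At the exceptional
points, $\phi'$ is given arbitrary fixed values. ReLU is the main example.

We label a time and an input together by $a=(t,x)$ or $b=(t',x')$, and write $a\pm n=(t\pm n,x)$
and $a_T=(T,x)$. Products and functions of vectors are taken entrywise, while $p\cdot q$ is the
inner product. For $p\in\mathbb{R}^N$, $|p|$ is the Euclidean norm and
$\av{p}=N^{-1}\sum_jp_j$ is the average over neurons.

The trainable parameters $\theta$ are an $N\times\nin$ matrix $m^{\rm in}$ and three arrays
$m,\pi,\Xi$, holding the slab means, spike masses and slab variances. Each array has rows
$i=0,\dots,N$ of length $N$. Row $0$ belongs to the output unit and has scale $\sigma_0=\sout$.
The other rows are recurrent and have scale $\sigma_i=\srec$. Connection $ij$ has mean $\mu_{ij}$
and variance $s_{ij}/N$, where
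\begin{equation}\label{moments}
\mu_{ij}=\frac{\sigma_i}{\sqrt N}(1-\pi_{ij})m_{ij},\qquad
s_{ij}=(1-\pi_{ij})(\sigma_i^2\pi_{ij}m_{ij}^2+\Xi_{ij}).
\end{equation}
A single subscript on an array denotes a row. For $1\le t\le T$ and $1\le i\le N$, the dynamics is
\begin{subequations}\label{dyn}
\begin{align}
h^a&=\beta h^{a-1}+\alpha u^a,\\
u_i^a&=\mu_i\cdot r^{a-1}+\frac{\sinp}{\sqrt{\nin}}\,m_i^{\rm in}\cdot x_t
+\epsilon_i^a\Delta_i^{a-1},\\
f(x)&=\mu_0\cdot r^{a_T}+\epsilon^{\rm out}(x)\Delta_0^{a_T},
\end{align}
\end{subequations}
with activities $r^a=\phi(h^a)$ and fluctuation amplitudes $\Delta_i^a=\av{s_i(r^a)^2}^{1/2}$.

At initialization, $\pi=0$, so that $s=\Xi$, and the entries of $\Xi$ are uniform on $[0,1]$. The
entries of $m$, $m^{\rm in}$, $\epsilon^a$, $\epsilon^{\rm out}(x)$ and $h^{(0,x)}/\sigma_h$ are
$\mathcal{N}(0,1)$. All these variables are independent. Networks of different widths may be
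coupled in any way. The error signal and the empirical kernel are
\begin{equation}
\delta^a=\sqrt N\,\frac{\partial f(x)}{\partial h^a}\quad(1\le t\le T),\qquad
\hat\Theta(x,x')=\nabla_\theta f(x)\cdot\nabla_\theta f(x').
\end{equation}
Derivatives are computed by the chain rule, as in BPTT. This requires $\Delta_i^a>0$, which we
show to hold for all large $N$.

\section{Results}
In this section, we state the limit of the kernel at initialization, and then extend it to a
neighborhood of the initial parameters.

\subsection{Recurrent neural tangent kernel}
Let $H$ be a centered Gaussian family with covariance $\Sigma$, and put
$F_\psi^{ab}=\E[\psi(H^a)\psi(H^b)]$. The covariance is built forward in time from
\begin{subequations}\label{forward}
\begin{align}
\Sigma^{ab}&=\beta^{t+t'}\sigma_h^2\,\mathbf{1}_{x=x'}
+\alpha^2\sum_{n=0}^{t-1}\sum_{n'=0}^{t'-1}\beta^{n+n'}\Omega^{a-n,b-n'},\label{Sigma}\\
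\Omega^{ab}&=\Bigl(\srec^2+\tfrac12\mathbf{1}_{a=b}\Bigr)F_\phi^{a-1,b-1}
+\frac{\sinp^2}{\nin}\,x_t\cdot x'_{t'}\qquad(t,t'\ge1).
\end{align}
\end{subequations}
A second kernel is built backward in time from
\begin{subequations}\label{backward}
\begin{align}
\Pi^{ab}&=\beta^{2T-t-t'}\sout^2F_{\phi'}^{a_Tb_T}
+\alpha^2\sum_{n=0}^{T-t-1}\sum_{n'=0}^{T-t'-1}\beta^{n+n'}\Gamma^{a+n,b+n'},\label{Pi}\\
\Gamma^{ab}&=\srec^2F_{\phi'}^{ab}\,\Pi^{a+1,b+1}\qquad(t,t'<T).
\end{align}
\end{subequations}

\begin{theorem}\label{main}
At initialization, the following holds almost surely as $N\to\infty$. The empirical distribution
of $(h_j^a)_a$ over the neurons $j$ tends to $\mathcal{N}(0,\Sigma)$. Moreover,
$\av{h^ah^b}\to\Sigma^{ab}$, $\av{\delta^a\delta^b}\to\Pi^{ab}$, and $\hat\Theta(x,x')$ tends to
\begin{equation}\label{Theta}
\Theta(x,x')=\alpha^2\sum_{t,t'=1}^T\Pi^{ab}
\Bigl(2\srec^2F_\phi^{a-1,b-1}+\frac{\sinp^2}{\nin}\,x_t\cdot x'_{t'}\Bigr)
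+2\sout^2F_\phi^{a_Tb_T}.
\end{equation}
\end{theorem}

This is the general-$\alpha$ formula in Appendix~A of Ref.~\cite{ZLH}, where $F_\psi^{ab}$ is
written $\mathrm{F}_\psi[\boldsymbol{K}^{(t+1,t'+1)}(x,x')]$. To recover the recursions printed
there, subtract $\beta^2\Sigma^{a-1,b-1}$ from Eq.~(\ref{Sigma}) and $\beta^2\Pi^{a+1,b+1}$ from
Eq.~(\ref{Pi}). Only the terms with $n=0$ or $n'=0$ remain. The boundary values are the cases in
which the sums are empty. For $\alpha=1$, $\Pi^{ab}$ vanishes unless $t=t'$, and
Eq.~(\ref{Theta}) becomes the single sum in the main text of Ref.~\cite{ZLH}.

That reference also describes the errors as Gaussian. Their limit is Gaussian only conditionally
on $H$; with ReLU, for example, $\delta^{a_T}$ vanishes on about half of the neurons. The kernel
involves only their second moments and is unaffected.

\subsection{Lazy learning regime}
To describe training, Ref.~\cite{ZLH} assumes that the parameters stay near their initial values,
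and takes the kernel to be constant there. The next statement justifies this step. Here and below,
a bound $N^{o(1)}$ means $O(N^\kappa)$ for every $\kappa>0$.

\begin{theorem}\label{lazy}
Suppose that $\phi'$ is bounded, as for ReLU, and let $\rho_N\le N^{o(1)}$. Keep the initial states
and the noises fixed. Almost surely, $\hat\Theta\to\Theta$ uniformly over all parameters within
Euclidean distance $\rho_N$ of the initialization.
\end{theorem}

The proof is in Appendix~\ref{app-b}, and Theorem~\ref{main} does not depend on it. The radius is
large enough for training over any fixed time $\tau$. Indeed, along a trajectory obeying the
gradient-flow identity $\dot{\mathcal L}=-|\dot\theta|^2/\eta$ with $\mathcal L\ge0$, the
Cauchy--Schwarz inequality gives $|\theta_\tau-\theta_0|^2\le\eta\tau\mathcal{L}(\theta_0)$. Given
the forward pass, each initial output is Gaussian with bounded variance. Hence
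$\mathcal{L}(\theta_0)=O(\log N)$ almost surely for the squared error.

\section{Mechanistic analysis of the proof}
In this section, we describe the three observations that replace the master theorem.

First, Gram--Schmidt orthogonalization writes every recurrent input exactly as $Gc$. Here $G$ is a
Gaussian matrix with a fixed number of columns, and $c$ is a coefficient vector that depends on
$G$. This representation is a known form of Gaussian
conditioning~\cite{Bolthausen,Lu,LiWei,Reeves}. Our version is closest to that of
Reeves~\cite{Reeves}, who also completes the basis with fixed vectors and adds independent noise.
We apply the law of large numbers to $G$ alone, before choosing $c$. The dependence of $c$ on $G$
then plays no role. Only the inner products of the coefficient vectors have to converge, so
singular covariances need no special treatment.

Second, refilling the revealed directions produces a matrix that is independent of the whole
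forward pass. Using it in BPTT changes the propagator by $N^{o(1)}$ in Frobenius norm. Acting on
the independent readout vector, this changes the error signal by $N^{o(1)}$, compared with a total
norm of order $\sqrt N$. The backward pass thus becomes a second one-sided problem, and no reaction
term has to be computed. The same estimate removes the backward effect of the SaS fluctuations.
For feedforward networks with untied layers, splitting off the forward directions is due to Arora
\emph{et al.}~\cite{Arora}, and a related finite-rank replacement appears in Ref.~\cite{CH}. The
role of the independent readout was identified by Yang~\cite{TP2,TP3}, whose proofs go through
master theorems.

Third, the law of large numbers remains true when any one row of $\Xi$, or of the refilled matrix,
is adjoined to $G$. This handles both operations peculiar to the SaS model. The mean of $\Xi_{ij}$
gives the factor $1/2$ in $\Omega$, and the mean of $1+m_{ij}^2$ gives the factors $2$ in $\Theta$.

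\section{Conclusion}
In this study, we have proved the SaS kernel formula by using one resampling lemma twice. Apart
from the usual bound on the norm of a Gaussian matrix, the only outside inputs are elementary facts
of probability. The general theories cited above cover many more architectures, and some provide
rates for the kernel, which we do not. Our argument relies on the backward pass being linear in a
readout that is independent of the forward pass. It therefore does not address the feature learning
regime, where this independence is lost.

\appendix
\section{Derivation of the RNTK}\label{app-a}
In this appendix, we prove Theorem~\ref{main}. An array is called \emph{standard} if its entries
are independent $\mathcal{N}(0,1)$ variables.

\subsection{Preprocessing the Randomness}
View a fixed number of vectors in $\mathbb{R}^N$ as an array $p$ with one row per neuron. Write
$p\Rightarrow P$ if the empirical distribution of the rows tends weakly to the law of $P$ and each
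empirical absolute moment stays bounded. The entries of $p$ are then at most $N^{o(1)}$, since
$\max_j|p_j|^n\le\sum_j|p_j|^n=O(N)$ for every $n$. This notion is deterministic and obeys three
rules.
\begin{itemize}
\item[(R1)] If $p\Rightarrow P$, and $\psi$ has polynomial growth and is almost surely continuous
at $P$, then $\psi(p)\Rightarrow\psi(P)$ and $\av{\psi(p)}\to\E\psi(P)$. This is the continuous
mapping theorem with uniform integrability.
\item[(R2)] Adding an error whose even empirical moments tend to zero does not change the limit
(Slutsky's theorem). Any error of Euclidean norm at most $N^{o(1)}$ qualifies.
\item[(R3)] Let $(p,z)\Rightarrow(P,Z)$, with $Z$ standard and independent of $P$. If matrices $A_N$
of fixed size satisfy $A_N^\top A_N\to K$, then $(p,zA_N)\Rightarrow(P,Y)$, with
$Y\sim\mathcal{N}(0,K)$ independent of $P$. Indeed, $A_N$ is bounded. Along any subsequence with
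$A_N\to A$, the first two rules give the limit $(P,ZA)$, whose law depends only on $A^\top A=K$.
\end{itemize}
We use the next two almost sure facts finitely many times. All limits are taken on the resulting
event of probability one.
\begin{itemize}
\item[(P1)] Polynomially many $\mathcal{N}(0,1)$ variables, however dependent, are all
$O(\sqrt{\log N})$. A standard $N\times N$ matrix $M$ has $\|M\|_{\rm op}=O(\sqrt N)$. Both follow
from the Borel--Cantelli lemma, the second through
$\mathbb{P}(\|M\|_{\rm op}>3\sqrt N)\le e^{-N/2}$~\cite{DS}.
\item[(P2)] Let $P$ have independent Gaussian or uniform coordinates. For each $N$, take at most
$N+1$ arrays, each consisting of $N$ independent copies of $P$. Whichever array $p$ is selected for
each $N$, we have $p\Rightarrow P$. Indeed, the deviation of an empirical mixed moment has sixth
moment $O(N^{-3})$. Markov's inequality, a union bound and Borel--Cantelli make each moment converge
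uniformly over the arrays, and the moments determine the law of $P$.
\end{itemize}

\begin{lemma}
Let $M$ be a standard $N\times N$ matrix independent of a $\sigma$-field $\cF$. Let
$p_1,\dots,p_k\in\mathbb{R}^N$, $k\le N$, be such that $p_l$ is determined by $\cF$ and
$Mp_1,\dots,Mp_{l-1}$. Let $Q=(q_1,\dots,q_k)$ be their Gram--Schmidt orthonormalization, where a
$p_l$ lying in the span of $q_1,\dots,q_{l-1}$ is replaced by the first coordinate vector outside
that span. With a fresh standard $N\times k$ matrix $G'$, put
\begin{equation}\label{refill}
G=MQ,\qquad \tilde M=M+(G'-G)Q^\top.
\end{equation}
Then $G$ and $\tilde M$ are standard, and $\cF,G,\tilde M$ are independent. The vectors
$c_l=Q^\top p_l/\sqrt N$ are determined by $\cF$ and $G$, and
\begin{equation}\label{rep}
Mp_l/\sqrt N=Gc_l,\qquad c_l\cdot c_n=\av{p_lp_n}.
\end{equation}
\end{lemma}

\begin{proof}
Equation~(\ref{rep}) holds because $p_l=QQ^\top p_l$. Let $g_l,g_l'$ be the columns of $G,G'$, and
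let $\cF_l$ be generated by $\cF,g_1,\dots,g_l$. Since $Mp_l=\sum_{n\le l}(q_n\cdot p_l)g_n$,
induction shows that $p_l$ and $q_l$ are determined by $\cF_{l-1}$.

Put $M_0=M$ and $M_l=M_{l-1}+(g_l'-g_l)q_l^\top$. By orthogonality, $g_l=M_{l-1}q_l$. Suppose that
$M_{l-1}$ is standard and independent of $\cF_{l-1}$. Condition on $\cF_{l-1}$. By rotation
invariance, we may take $q_l$ to be the first coordinate vector. Then $g_l$ is the first column of
$M_{l-1}$, and $M_l$ is $M_{l-1}$ with that column replaced by $g_l'$. Thus $g_l$ and $M_l$ are
standard, and independent of each other and of $\cF_{l-1}$. The induction ends at $M_k=\tilde M$.
\end{proof}

\subsection{Forward Pass Kernel $\Sigma$}
Let $v=m_0$ be the readout vector, let $M$ consist of the other rows of $m$, and put
$W=\srec M/\sqrt N$. Apply the lemma to the activities $r^a$ with $t<T$, in order of time, with
$\cF$ generated by all the initial variables and noises except $M$. This gives
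\begin{equation}\label{u}
u^a=\srec Gc^{a-1}+\frac{\sinp}{\sqrt{\nin}}\,m^{\rm in}x_t+\epsilon^a\Delta^{a-1},
\qquad c^a\cdot c^b=\av{r^ar^b}.
\end{equation}
In particular, $\cF$ and $G$ determine the whole forward pass.

Collect the columns of $G$ and $m^{\rm in}$, and all vectors $\epsilon^a$ and $h^{(0,x)}/\sigma_h$,
into one standard array $z$. Call an array $\lambda$ a \emph{spectator} if
$(\lambda,z)\Rightarrow(\Lambda,Z)$, with $Z$ standard and independent of $\Lambda$. For every
choice of rows $i=i(N)\in\{0,\dots,N\}$, the vector $\Xi_i$ is a spectator by (P2). So is $m_i$:
(P2) applies to $v$ and to the rows of $\tilde M$, and (R2) applies because
$|M_i-\tilde M_i|=|G_i-G_i'|\le N^{o(1)}$.

We claim that, for every spectator,
\begin{equation}\label{claim}
(\lambda,h)\Rightarrow(\Lambda,H),\qquad H\sim\mathcal{N}(0,\Sigma)\text{ independent of }\Lambda.
\end{equation}
At time $0$ this follows from the definition. Suppose that it holds up to time $\tau$. Taking
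$\lambda=m_i$ and $\lambda=\Xi_i$ in (R1), we get, for $t,t'\le\tau$,
\begin{equation}\label{rows}
\av{r^ar^b}\to F_\phi^{ab},\qquad
\av{m_i^2r^ar^b}\to F_\phi^{ab},\qquad
(\Delta_i^a)^2\to\tfrac12F_\phi^{aa}.
\end{equation}
These limits are uniform in $i$, since we may choose the worst row for each $N$.

By (R2), we may now replace $\Delta^{a-1}$ in Eq.~(\ref{u}) by the constant
$(F_\phi^{a-1,a-1}/2)^{1/2}$ for $t\le\tau+1$. Each such $u^a$ becomes a linear combination of
columns of $z$. By Eqs.~(\ref{u}) and~(\ref{rows}), the inner products of the coefficient vectors
tend to $\Omega^{ab}$. The initial states use other columns of $z$. Hence the coefficient vectors of
\[
h^a=\beta^th^{(0,x)}+\alpha\sum_{n=0}^{t-1}\beta^nu^{a-n}
\]
have inner products tending to $\Sigma^{ab}$, and (R3) gives the claim up to time $\tau+1$. This
proves Eqs.~(\ref{claim}) and~(\ref{rows}) for all times.

For $t\ge1$, the columns $h^{(0,x)}/\sigma_h$ and $\epsilon^a$ alone give
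$\Sigma^{aa}\ge\beta^{2t}\sigma_h^2+\alpha^2F_\phi^{a-1,a-1}/2$. By induction, $\Sigma^{aa}$ and
$F_\phi^{aa}$ are positive. Therefore $\phi'$ is almost surely continuous at $H^a$, and the
$\Delta_i^a$ are bounded away from zero for large $N$.

\subsection{Backward Pass Kernel $\Pi$}
We first fix an input and omit it from the notation. The chain rule gives
\begin{equation}\label{bptt}
\delta^t=\sum_{n=0}^{T-t}\beta^n\phi'(h^{t+n})\,y^{t+n},\qquad
y^T=\sout v+e,\qquad
y^t=\alpha(W+J^t)^\top\delta^{t+1}\quad(t<T).
\end{equation}
The fluctuations enter through $e=\sqrt N\epsilon^{\rm out}\nabla\Delta_0^T$ and through the matrix
$J^t$ with rows $\epsilon_i^{t+1}\nabla\Delta_i^t$. Here $\nabla\Delta_i^t=s_ir^t/(N\Delta_i^t)$ is
the gradient with respect to $r^t$. Since $s_{ij}^2\le s_{ij}$, we have
$|\nabla\Delta_i^t|^2\le1/N$. Thus
\begin{equation}\label{fluct}
|e|\le|\epsilon^{\rm out}|\le N^{o(1)},\qquad
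\|J^t\|_F^2\le\av{(\epsilon^{t+1})^2}=O(1).
\end{equation}

Define $\tilde\delta$ and $\tilde y$ by Eq.~(\ref{bptt}) with the same $h$, with $e$ deleted, and
with every $W+J^t$ replaced by $\tilde W=\srec\tilde M/\sqrt N$. We claim that
\begin{equation}\label{gia}
|y^t-\tilde y^t|+|\delta^t-\tilde\delta^t|\le N^{o(1)}.
\end{equation}
Expanding the recursion gives $y^t=L(\sout v+e)$ and $\tilde y^t=\sout\tilde Lv$. The matrix $L$
is a fixed linear combination of products of the matrices $\mathrm{diag}\,\phi'(h^n)$ and
$(W+J^n)^\top$, and $\tilde L$ is the same expression with $\tilde W^\top$ in place of the latter.
All factors have operator norm at most $N^{o(1)}$, so $|Le|\le N^{o(1)}$. Also,
\[
\|W+J^n-\tilde W\|_F\le\srec\|G-G'\|_F/\sqrt N+\|J^n\|_F\le N^{o(1)}.
\]
Replacing the factors one at a time shows that $B=L-\tilde L$ has $\|B\|_F\le N^{o(1)}$. None of
$h,W,J^n,\tilde W$ involves the readout, so $B$ is independent of $v$. Each $(Bv)_i$ is therefore
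$|B_i|$ times an $\mathcal{N}(0,1)$ variable, and (P1) gives $|Bv|\le N^{o(1)}$. This proves
Eq.~(\ref{gia}) for $y$, and the first formula in Eq.~(\ref{bptt}) gives it for $\delta$.

We now treat all inputs together. The matrix $\tilde M^\top$ is independent of $\cF$ and $G$, which
determine $h$ and $v$. Apply the lemma to this matrix, with the $\sigma$-field generated by $\cF$
and $G$, and with the vectors $\tilde\delta^a$ in order of decreasing time. We obtain a standard
matrix $\hat G$, independent of $(v,z)$, such that
\[
\tilde y^a=\alpha\srec\hat G\hat c^{\,a+1}\quad(t<T),\qquad
\hat c^{\,a}\cdot\hat c^{\,b}=\av{\tilde\delta^a\tilde\delta^b}.
\]
By (P2), $(v,\hat G)$ is a spectator. By Eq.~(\ref{claim}), it converges jointly with $h$ to a
standard vector independent of $H$.

Suppose that $\av{\tilde\delta^a\tilde\delta^b}\to\Pi^{ab}$ for $t,t'>\tau$, which is vacuous for
$\tau=T$. Apply (R3) to the columns of $(v,\hat G)$. Restricting $\tilde y$ to times at least
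$\tau$, we get $(h,\tilde y)\Rightarrow(H,Y)$, where $Y$ is centered Gaussian, independent of $H$,
and
\[
\E[Y^aY^b]=\begin{cases}
\sout^2,&t=t'=T,\\
\alpha^2\srec^2\Pi^{a+1,b+1},&t,t'<T,\\
0,&\text{otherwise.}\end{cases}
\]
By (R1), $\av{\phi'(h^a)\tilde y^a\phi'(h^b)\tilde y^b}\to F_{\phi'}^{ab}\,\E[Y^aY^b]$. Summing
with the weights in Eq.~(\ref{bptt}) gives exactly Eq.~(\ref{Pi}) for $t,t'\ge\tau$. This completes
the downward induction. By Eq.~(\ref{gia}),
\begin{equation}\label{back}
(h,y)\Rightarrow(H,Y),\qquad\av{\delta^a\delta^b}\to\Pi^{ab}.
\end{equation}

\subsection{Assembling the Kernel $\Theta$}\label{assemble}
For a fixed input, put $X_{ij}=N^{-1/2}\partial f/\partial\mu_{ij}$ and
$S_{ij}=\partial f/\partial s_{ij}$. For $i\ge1$ and for the output row, respectively,
\begin{align*}
X_{ij}&=\frac{\alpha}{N}\sum_{t=1}^T\delta_i^tr_j^{t-1},&
S_{ij}&=\frac{\alpha}{N^{3/2}}\sum_{t=1}^T
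\frac{\delta_i^t\epsilon_i^t(r_j^{t-1})^2}{2\Delta_i^{t-1}},\\
X_{0j}&=\frac{r_j^T}{\sqrt N},&
S_{0j}&=\frac{\epsilon^{\rm out}(r_j^T)^2}{2N\Delta_0^T}.
\end{align*}
The entries of $r$, $\epsilon$ and $1/\Delta$ are at most $N^{o(1)}$, and $|\delta^t|^2=O(N)$.
Hence $\|S\|_F^2\le N^{-1+o(1)}$. The derivatives of $s_{ij}$ with respect to
$m_{ij},\pi_{ij},\Xi_{ij}$ are at most $N^{o(1)}$. Up to a vector of norm $o(1)$, the components
of $\nabla_\theta f$ along $m_{ij},\pi_{ij},\Xi_{ij},m^{\rm in}_{ij}$ are therefore
\begin{equation}\label{grad}
\sigma_i(1-\pi_{ij})X_{ij},\qquad-\sigma_im_{ij}X_{ij},\qquad0,\qquad
\frac{\alpha\sinp}{\sqrt{N\nin}}\sum_{t=1}^T\delta_i^tx_{t,j}.
\end{equation}
Since $\pi=0$, the inner product of two such vectors is
\[
\alpha^2\sum_{t,t'=1}^T\frac1N\sum_{i=1}^N\delta_i^a\delta_i^b
\Bigl(\srec^2\av{(1+m_i^2)r^{a-1}r^{b-1}}+\frac{\sinp^2}{\nin}\,x_t\cdot x'_{t'}\Bigr)
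+\sout^2\av{(1+m_0^2)r^{a_T}r^{b_T}}.
\]
By Eq.~(\ref{rows}), the averages in this expression tend to $2F_\phi$, uniformly in $i$. By
Eq.~(\ref{back}), $\av{\delta^a\delta^b}\to\Pi^{ab}$ and
$N^{-1}\sum_i|\delta_i^a\delta_i^b|=O(1)$. The inner product thus tends to $\Theta(x,x')$. The case
$x=x'$ shows that the vectors~(\ref{grad}) are bounded, so the $o(1)$ remainders contribute
nothing. This proves Theorem~\ref{main}.\qed

\section{Stability of the RNTK}\label{app-b}
In this appendix, we prove Theorem~\ref{lazy}. We work on the same event of probability one. Take
any sequence $\theta^*$ with $|\theta^*-\theta|\le N^{o(1)}$, and mark quantities at $\theta^*$
with a star. Since the sequence is arbitrary, it suffices to show that $\hat\Theta^*\to\Theta$.

\emph{Forward pass.} All parameters are at most $N^{o(1)}$, so Eq.~(\ref{moments}) gives
$\|\mu^*-\mu\|_F\le N^{-1/2+o(1)}$ and $\|s^*-s\|_F\le N^{o(1)}$. By induction on time,
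\begin{equation}\label{stab}
|h^{*a}-h^a|\le N^{o(1)},\qquad\max_i|\Delta_i^{*a}-\Delta_i^a|\le N^{-1/2+o(1)}.
\end{equation}
Indeed, the first bound is trivial at time $0$, and at any time it implies
$|r^{*a}-r^a|\le N^{o(1)}$. Each factor in $\av{s_i(r^a)^2}$ then has entries at most $N^{o(1)}$
and moves by at most $N^{o(1)}$ in norm. By Cauchy--Schwarz, the average moves by at most
$N^{-1/2+o(1)}$. Since $\Delta_i^a$ is bounded below, the second bound follows.
Equation~(\ref{dyn}), with $\|W\|_{\rm op}=O(1)$, then gives the first bound at the next time. The
same Cauchy--Schwarz estimate shows that all of Eq.~(\ref{rows}) holds with stars.

\emph{Backward pass.} By Eq.~(\ref{stab}), each $\nabla\Delta_i^t=s_ir^t/(N\Delta_i^t)$ moves by
at most $N^{-1+o(1)}$. Hence $W+J^t$, whose operator norm is $O(1)$, moves by $o(1)$ in that norm.
Likewise, $y^T=\sqrt N\mu_0+e$ moves by at most $N^{o(1)}$. By Eq.~(\ref{back}) and (R2),
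$(h^*,h,y)\Rightarrow(H,H,Y)$, so (R1) gives
\[
\bigl|(\phi'(h^{*t})-\phi'(h^t))\,y^t\bigr|=o(\sqrt N).
\]
As $\phi'$ is bounded, downward induction in Eq.~(\ref{bptt}) gives
$|y^{*t}-y^t|+|\delta^{*t}-\delta^t|=o(\sqrt N)$. Thus $\av{\delta^{*a}\delta^{*b}}\to\Pi^{ab}$.

\emph{Kernel.} Every estimate used to assemble the kernel now holds with stars. The only new term
in Eq.~(\ref{grad}) is $-\sigma_i\pi_{ij}^*X_{ij}^*$. Its norm tends to zero, because
$\|\pi^*\|_F\le N^{o(1)}$ and $\max_{ij}|X_{ij}^*|\le N^{-1/2+o(1)}$. Hence
$\hat\Theta^*\to\Theta$.\qed

\end{document}
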